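# Stationary points of the Stefan shape functional in any dimension and convergence of steepest descent in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interface of a Stefan problem can be computed by minimizing the mean square defect in the Stefan condition. Lujano and Tausch proved that for one phase, one space dimension and a positive heat flux this functional is stationary only at the solution. We prove the same for smooth interfaces in every dimension, with one or two phases, provided the data neither supercool the liquid nor superheat the solid. For graphs and star-shaped interfaces, with a suitable weight, the shape gradient bounds the distance to the weak solution with a sharp constant. For the one dimensional one-phase problem with an $H^1$ flux we remove the sign condition and prove a Polyak–Łojasiewicz inequality on bounded subsets of $H^1$. If the cooling stays below an explicit threshold, steepest descent for an extension of the functional converges linearly from every initial guess, and bounded stationary points of fine discretizations are quasi-optimal.

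*Keywords:* Stefan problem, Shape optimization, Adjoint equation, Polyak–Łojasiewicz inequality, Steepest descent

## 1. Introduction

When a material melts or freezes, the phase boundary has to be found together with the temperature. The standard model is the Stefan problem [1,2]. Most numerical methods advance the interface step by step in time. Shape optimization instead treats its whole history as the unknown: the heat equation is solved for a trial interface, and the defect in the Stefan condition is minimized. This idea goes back to Ohezin [3]. It needs justification, because a least squares functional can have critical points with nonzero residual even if the underlying equation is well posed [4].

Lujano and Tausch [5, Theorem 3.1] excluded such points for the one dimensional one-phase problem with a strictly positive heat flux. Brügger and Harbrecht [6] later gave a shape optimization formulation of the multidimensional one-phase problem and computed its gradient. Magirou, Vassalos and Barakitis [7] discuss the one dimensional functional, but their contraction estimates concern a fixed point iteration. To our knowledge, the theorem in [5] is still the strongest result on stationary points. It gives no information when the gradient is small but nonzero, and it does not imply that a descent method converges. Its hypothesis also excludes two of the three experiments in [5], where the flux is switched off or changes sign.

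We improve this theorem in two directions. The first concerns smooth interfaces in any dimension, with one or two phases and bounded data that neither supercool the liquid nor superheat the solid. Theorem 3.1 shows that every stationary point solves the Stefan problem. For a weighted functional suited to graphs and star-shaped interfaces, Corollary 3.2 bounds the functional and the distance to the weak solution by the shape gradient. Its constants are sharp and depend on neither the interface nor the data.

The second direction concerns the problem of [5] with a flux $f\in H^1(0,T)$ of either sign. We extend the functional to all $H^1$ curves that start at the origin and prove a Polyak–Łojasiewicz inequality on bounded sets (Theorem 4.4). Thus no sign condition is needed to exclude spurious stationary points. Steepest descent converges linearly whenever its iterates are bounded (Theorem 5.2). They are bounded for every initial guess under an explicit restriction on the negative part of $f$, in particular if $f\ge0$. Finally, if a solution exists, all stationary points of sufficiently fine discretizations that lie in a fixed ball are quasi-optimal (Theorem 5.4). The heat equation is assumed to be solved exactly throughout.

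The use of a maximum principle for the adjoint comes from [5]. We replace the Hopf lemma used there by a barrier in time. The comparison with weak solutions is the classical duality argument, see [2,8]. Testing a least squares gradient with the Newton direction is familiar from work such as [9], and the convergence proof follows ideas of Polyak and Łojasiewicz, see [10,11]. The main work in one dimension is to obtain estimates that remain valid when the liquid region shrinks to a point.

## 2. Mathematical formulation

We first recall the planar problem of [5]. For a trial interface with $r(0)=0$ and $r>0$ on $(0,T]$, the state $u$ solves

$$
\partial_tu=\partial_x^2u\quad(0<x<r(t)),\qquad \partial_xu(0,t)=-f(t),\qquad u(r(t),t)=0. \tag{2.1}
$$

The defect and the functional are

$$
F(r)=r'+\partial_xu(r(\cdot),\cdot),\qquad J(r)=\frac12\int_0^TF(r)^2\,dt. \tag{2.2}
$$

The theorem of [5] states that if $f>0$, then every stationary point of $J$ satisfies $F(r)=0$.

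For the general problem let $D$ be a smooth bounded domain in $\mathbb R^d$ or a periodic slab $\mathbb T^{d-1}\times(0,L)$. The components of $\partial D$ are divided into two sets $\Sigma_1,\Sigma_2$. A trial interface $\Gamma$ is a family of closed $C^\infty$ hypersurfaces $\Gamma_t\subset D$ that depends smoothly on $t\in(0,T]$. It separates $D$ into a liquid $\Omega^1_t$ and a solid $\Omega^2_t$ with $\partial\Omega^i_t=\Gamma_t\cup\Sigma_i$. Let $\nu_i$ be the outer normal of $\Omega_t^i$ on $\Gamma_t$ and put $\nu=\nu_1$. We write $V$ for the velocity of $\Gamma_t$ in the direction $\nu$, and $H=\operatorname{div}_{\Gamma_t}\nu$.

With diffusivities $k_i>0$ and the outer normal $n$ of $D$, the state equation is

$$
\partial_tu_i=k_i\Delta u_i\ \text{ in }\Omega^i_t,\qquad k_i\partial_nu_i=f\ \text{ on }\Sigma_i,\qquad u_i=0\ \text{ on }\Gamma_t. \tag{2.3}
$$

We set $u=u_i$ in $\Omega^i_t$. The initial liquid region $\Omega_0$ may be empty. The flux $f$ and the initial value $u_0$ are bounded and measurable, and in Sections 2 and 3 we assume

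$$
f\ge0\text{ on }\Sigma_1,\quad f\le0\text{ on }\Sigma_2,\qquad u_0\ge0\text{ in }\Omega_0,\quad u_0\le0\text{ in }D\setminus\Omega_0. \tag{2.4}
$$

The defect and the functional become

$$
F=V+k_1\partial_{\nu_1}u_1+k_2\partial_{\nu_2}u_2,\qquad J(\Gamma)=\frac12\int_0^T\!\!\int_{\Gamma_t}\frac{F^2}{\gamma}\,d\sigma\,dt. \tag{2.5}
$$

We consider two weights.

- **(a)** $\gamma=1$.
- **(b)** $\gamma=\zeta\cdot\nu$, where $\zeta$ is a fixed smooth divergence free field on $\overline D$. Only interfaces with $\zeta\cdot\nu>0$ are allowed.

For graphs $x_d=r(x',t)$, the choice $\zeta=e_d$ gives the squared $L^2(dx'dt)$ defect of the evolution equation for $r$. For star-shaped interfaces around a heater that contains the origin, one can take $\zeta=x/|x|^d$. The one-phase problem is the case $u_2=0$. For $D=(0,L)$, $\Omega_0=\emptyset$, $u_2=0$ and $k_1=\zeta=1$, both weights give (2.2).

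We call $\Gamma$ *admissible* if (2.3) has a bounded weak solution, $J(\Gamma)<\infty$, and $u(t)\to u_0$ and $\chi_{\Omega^1_t}\to\chi_{\Omega_0}$ in $L^1(D)$ as $t\to0$. For $t>0$ each $u_i$ is smooth up to $\Gamma_t$. Testing (2.3) with the negative part of $u_1$ and the positive part of $u_2$ shows that $u_1\ge0\ge u_2$. Therefore

$$
b_i:=-k_i\partial_\nu u_i\ge0\quad\text{on }\Gamma_t,\qquad i=1,2. \tag{2.6}
$$

To differentiate $J$, take $\xi\in C_c^\infty(D\times(0,T];\mathbb R^d)$ and let $\Gamma^\epsilon_t=(I+\epsilon\xi(\cdot,t))\Gamma_t$. Put $h=\xi\cdot\nu$ and choose $t_0>0$ such that $\xi=0$ for $t\le2t_0$.

The difference $u_i^\epsilon(x+\epsilon\xi,t)-u_i(x,t)$ solves a parabolic equation in the unperturbed phase with homogeneous initial and boundary data. Its right hand side involves $u_i$ only on the support of $\xi$. By Schauder theory [8], this difference is smooth in $(\epsilon,x,t)$. Hence $\delta u_i=\partial_\epsilon u_i^\epsilon|_{\epsilon=0}$ is smooth, vanishes for $t\le t_0$, and satisfies

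$$
\partial_t\delta u_i=k_i\Delta\delta u_i,\qquad \partial_n\delta u_i=0\ \text{ on }\Sigma_i,\qquad k_i\,\delta u_i=b_ih\ \text{ on }\Gamma_t. \tag{2.7}
$$

Let $\phi$ be a smooth extension of $F/\gamma$ that vanishes near $\partial D$ and satisfies $\partial_\nu\phi=0$ on $\Gamma_t$. On the perturbed interface,

$$
\frac{(F^\epsilon)^2}{2\gamma^\epsilon}=\phi F^\epsilon-\frac12\gamma^\epsilon\phi^2+\frac{(F^\epsilon-\gamma^\epsilon\phi)^2}{2\gamma^\epsilon},
$$

and the last term is $O(\epsilon^2)$. For the first term we use the identities

$$
\begin{aligned}
\int_{t_0}^T\!\!\int_{\Gamma_t}\phi V&=\Big[\int_{\Omega^1_t}\phi\Big]_{t_0}^T-\int_{t_0}^T\!\!\int_{\Omega^1_t}\partial_t\phi,\\
\int_{t_0}^T\!\!\int_{\Gamma_t}\phi\,k_i\partial_{\nu_i}u_i&=\Big[\int_{\Omega^i_t}\phi u_i\Big]_{t_0}^T-\int_{t_0}^T\!\!\int_{\Omega^i_t}u_i(\partial_t\phi+k_i\Delta\phi).
\end{aligned}
$$

They follow from the transport theorem and Green's formula, and they hold for $\Gamma^\epsilon$ as well. For the second term, the derivative of $\frac12\int_{\Gamma^\epsilon_t}\gamma^\epsilon\phi^2$ is $\int_{\Gamma_t}\mathcal Nh$, where

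$$
\mathcal N=\tfrac12H\phi^2\ \text{ in case (a)},\qquad \mathcal N=\tfrac12\operatorname{div}(\phi^2\zeta)=\phi\,\zeta\cdot\nabla\phi\ \text{ in case (b)}.
$$

Since $u_i=0$ on $\Gamma_t$, we obtain

$$
\begin{aligned}
\delta J[h]&=\int_{\Gamma_T}\phi h-\int_0^T\!\!\int_{\Gamma_t}(\partial_t\phi+\mathcal N)h+I_1+I_2,\\
I_i&=\int_{\Omega^i_T}\phi\,\delta u_i-\int_0^T\!\!\int_{\Omega^i_t}\delta u_i\,(\partial_t\phi+k_i\Delta\phi).
\end{aligned}\tag{2.8}
$$

The interface is called *stationary* if $\delta J[h]=0$ for all such $\xi$.

## 3. Adjoint formulation

To eliminate $\delta u_i$ from (2.8), let $p_i$ be the bounded solution of

$$
\begin{aligned}
&\partial_tp_i+k_i\Delta p_i=0\ \text{ in }\Omega^i_t,&& p_i(\cdot,T)=0,\\
&\partial_np_i=0\ \text{ on }\Sigma_i,&& p_i=\phi\ \text{ on }\Gamma_t.
\end{aligned}\tag{3.1}
$$

It is smooth up to the boundary for $0<t<T$. The data may be incompatible at $t=T$. However, local Schauder estimates on cylinders of radius comparable to $\sqrt{T-t}$ give $|\nabla p_i|=O((T-t)^{-1/2})$, which is integrable in time.

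The function $\phi-p_i$ vanishes on $\Gamma_t$, and its normal derivative vanishes on $\Sigma_i$. Thus (2.7) and Green's formula give

$$
\frac d{dt}\int_{\Omega^i_t}(\phi-p_i)\,\delta u_i=\int_{\Omega^i_t}\delta u_i\,(\partial_t\phi+k_i\Delta\phi)+\int_{\Gamma_t}b_i\,\partial_{\nu_i}p_i\,h.
$$

Integration in time shows that $I_i=\int_0^T\int_{\Gamma_t}b_i\partial_{\nu_i}p_i\,h$. Hence

$$
\delta J[h]=\int_{\Gamma_T}\phi h+\int_0^T\!\!\int_{\Gamma_t}Gh,\qquad G=-\partial_t\phi+b_1\partial_{\nu_1}p_1+b_2\partial_{\nu_2}p_2-\mathcal N. \tag{3.2}
$$

If displacements are measured by $\sup_t\|h\|_{L^1(\Gamma_t)}$, the corresponding size of the shape gradient is

$$
\Lambda=\max_{\Gamma_T}|\phi|+\int_0^T\max_{\Gamma_t}|G|\,dt.
$$

Put $\kappa(t)=\frac12\max_{\Gamma_t}|H|$ in case (a) and $\kappa=0$ in case (b).

**Theorem 3.1.** *Let $d\ge1$, assume (2.4), and let $\Gamma$ be admissible. For either weight, $\Gamma$ is stationary if and only if it satisfies the Stefan condition $F=0$. Moreover, if $\Lambda<\infty$, then*

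$$
\max_{\Gamma_t}\frac{|F|}{\gamma}\le\frac{\Lambda}{1-\Lambda\int_t^T\kappa} \tag{3.3}
$$

*for every $t\in(0,T]$ at which the denominator is positive.*

**Proof.** For $t=T$ the estimate holds by definition. Fix $t_1\in(0,T)$ with $\Lambda\int_{t_1}^T\kappa<1$ and set $g(t)=\max_{\Gamma_t}|G|$. For small $\epsilon>0$ define $\Psi$ by

$$
\Psi(t)=\max_{\Gamma_T}|\phi|+\epsilon+\int_t^T\big(g+\kappa\Psi^2+\epsilon\big)\,d\tau.
$$

With $\Lambda_\epsilon=\Lambda+\epsilon(1+T)$ we have $\Psi(t)\le\Lambda_\epsilon+\int_t^T\kappa\Psi^2$. Hence $\Psi$ exists on $[t_1,T]$ and

$$
\Psi(t)\le\frac{\Lambda_\epsilon}{1-\Lambda_\epsilon\int_t^T\kappa}.
$$

It is positive, decreasing, and $C^1$ for $t<T$.

We claim that $|\phi|<\Psi(t)$ on $\Gamma_t$ for $t_1\le t\le T$. Otherwise there are a last time $t_*<T$ and a point $x_*\in\Gamma_{t_*}$ with $|\phi(x_*,t_*)|=\Psi(t_*)$. Suppose that $\phi(x_*,t_*)>0$.

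For $t\ge t_*$ the Dirichlet data in (3.1) are at most $\Psi(t_*)$. By the maximum principle, $p_i(\cdot,t_*)$ attains its maximum at $x_*$, so $\partial_{\nu_i}p_i\ge0$ there. The tangential and normal derivatives of $\phi$ vanish at $x_*$, so $|\mathcal N|\le\kappa\Psi^2$ at this point.

Take a smooth path $x(t)\in\Gamma_t$ through $x_*$. Then $\phi(x(t),t)\le\Psi(t)$ for $t\ge t_*$, with equality at $t_*$. Since $\nabla\phi(x_*,t_*)=0$, it follows that $\partial_t\phi(x_*,t_*)\le\Psi'(t_*)$. Using (2.6), we conclude that

$$
G(x_*,t_*)\ge-\Psi'(t_*)-\kappa(t_*)\Psi(t_*)^2=g(t_*)+\epsilon,
$$

which is impossible. If $\phi(x_*,t_*)<0$, the same argument gives $G(x_*,t_*)\le-g(t_*)-\epsilon$. This proves the claim, and $\epsilon\to0$ gives (3.3).

If $\Gamma$ is stationary, variations supported in $0<t<T$ show that $G=0$. The remaining variations show that $\phi=0$ on $\Gamma_T$. Thus $\Lambda=0$, and $F=0$ by (3.3). Conversely, an interface with $F=0$ minimizes $J$. ∎

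The exact interface may become singular, so we compare a trial interface with a weak solution. Write $x_\pm=\max(\pm x,0)$ and $\beta(e)=k_1(e-1)_+-k_2e_-$. A *bounded weak solution* is a bounded enthalpy $e^*$, weakly continuous in time, with $e^*(0)=u_0+\chi_{\Omega_0}$ and

$$
\Big[\int_De^*\psi\Big]_0^t=\int_0^t\!\!\int_D\big(e^*\partial_t\psi+\beta(e^*)\Delta\psi\big)+\int_0^t\!\!\int_{\partial D}f\psi \tag{3.4}
$$

for all $t$ and all smooth $\psi$ with $\partial_n\psi=0$. Its liquid fraction is $\chi^*=\min(e^*_+,1)$, and we put $u^*=e^*-\chi^*$.

In case (b) the number $c_\zeta=\int_{\Gamma_t}\gamma=-\int_{\Sigma_1}\zeta\cdot n$ does not depend on the interface.

**Corollary 3.2.** *Assume (2.4) and use the weight (b). Every admissible interface satisfies $2J\le c_\zeta T\Lambda^2$. For every bounded weak solution and every $t\in(0,T]$,*

$$
\|u(t)-u^*(t)\|_{L^1(D)}+\|\chi_{\Omega^1_t}-\chi^*(t)\|_{L^1(D)}\le c_\zeta\,t\,\Lambda. \tag{3.5}
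$$

**Proof.** We may assume $\Lambda<\infty$. Theorem 3.1 gives $|F|\le\gamma\Lambda$, and the bound for $J$ follows.

The function $e=u+\chi_{\Omega_t^1}$ satisfies $\beta(e)=k_iu_i$ in $\Omega^i_t$. By the transport theorem it satisfies (3.4) with the additional term $\int_0^t\int_{\Gamma_\tau}F\psi$ on the right. Write $\beta(e)-\beta(e^*)=c\,(e-e^*)$ with $0\le c\le\max k_i$. Choose smooth $c_j\ge1/j$ with $\|c-c_j\|_{L^2}=O(1/j)$.

For $\psi_0\in C_c^\infty(D)$ with $|\psi_0|\le1$, solve $\partial_\tau\psi+c_j\Delta\psi=0$ on $(0,t)$ with $\partial_n\psi=0$ and $\psi(t)=\psi_0$. Then $|\psi|\le1$, and multiplication by $\Delta\psi$ gives $\iint c_j|\Delta\psi|^2\le\frac12\|\nabla\psi_0\|_{L^2}^2$. Therefore

$$
\int_D(e-e^*)(t)\,\psi_0=\int_0^t\!\!\int_D(e-e^*)(c-c_j)\Delta\psi+\int_0^t\!\!\int_{\Gamma_\tau}F\psi\le O(j^{-1/2})+c_\zeta t\Lambda.
$$

Let $j\to\infty$ and take the supremum over $\psi_0$. Both $u$ and the liquid fraction are nondecreasing functions of the enthalpy, so $\|(e-e^*)(t)\|_{L^1}$ equals the left side of (3.5). ∎

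The constants cannot be lowered. For zero data, $\Omega_0=\emptyset$, $\zeta=e_d$ and the flat interface $x_d=ct$ in a slab, we have $\Lambda=c$, and both estimates are equalities.

## 4. The planar problem with a flux of either sign

From now on we consider (2.1) and (2.2) with an arbitrary $f\in H^1(0,T)$. The natural space for a gradient method is

$$
X=\{r\in H^1(0,T):r(0)=0\},\qquad\|r\|_X=\|r'\|.
$$

Here $\|\cdot\|$ denotes the norm of $L^2(0,T)$, and later also operator norms. The positive curves have empty interior in $X$, so a descent step can leave the domain of $J$. We therefore extend $J$ to all of $X$.

We begin with curves in $P=\{s\in H^1(0,T):\min s>0\}$. In this section $C$ depends only on $T$, on $\|f\|_{H^1}$ and on a bound for the $H^1$ norms of the curves involved. It never depends on $\min s$.

### 4.1. Transformation to a fixed interval

Let $u$ solve (2.1) with the interface $s\in P$ and the initial value $f(0)(s(0)-x)$. Differentiating $u(s(t),t)=0$ leads to the following problem for $w=-\partial_xu$:

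$$
\partial_tw=\partial_x^2w,\quad w(0,t)=f(t),\quad(\partial_xw+s'w)(s(t),t)=0,\quad w(x,0)=f(0). \tag{4.1}
$$

Conversely, a weak solution of (4.1) yields the state $u=\int_x^{s}w$. We use Landau's variable [12] and set $W(y,t)=w(s(t)y,t)$.

Let $E=\{v\in H^1(0,1):v(0)=0\}$. Denote the norm of $L^2(0,1)$ by $\|v\|_0$, the norm of $E$ by $\|v\|_1=\|\partial_yv\|_0$, and the dual norm by $\|v\|_{-1}$. We abbreviate

$$
\mathcal E=L^2(0,T;E),\qquad\mathcal E^*=L^2(0,T;E^*),\qquad\mathcal C=C([0,T];L^2(0,1)).
$$

For $\psi\in E$ define

$$
\langle\mathcal Av,\psi\rangle=\int_0^1\partial_yv\,\partial_y\psi\,dy,\qquad\langle\mathcal Bv,\psi\rangle=\int_0^1v\,\partial_y(y\psi)\,dy.
$$

Then $\|\mathcal Bv\|_{-1}\le2\|v\|_0$, and the weak form of (4.1) is

$$
s^2\partial_tW+\mathcal AW+ss'\mathcal BW=0,\qquad W-f\in\mathcal E,\qquad W(\cdot,0)=f(0). \tag{4.2}
$$

To keep track of the powers of $s$, introduce the operators

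$$
L_j(s)=s^2\partial_t+\mathcal A+ss'(\mathcal B+j),\qquad\text{which satisfy}\qquad L_j(s)(sz)=sL_{j+1}(s)z. \tag{4.3}
$$

They act on the space of $z\in\mathcal E$ with $\partial_tz\in\mathcal E^*$ and $z(0)=0$. This space is embedded in $\mathcal C$.

**Lemma 4.1.** *For $s\in P$ and $0\le j\le3$, the operator $L_j(s)$ is an isomorphism onto $\mathcal E^*$. Let $S_j(s)$ be its inverse and $z=S_j(s)g$. Then, for all $\lambda\ge0$,*

$$
\|e^{-\lambda t}sz\|_{\mathcal C}^2+\int_0^Te^{-2\lambda t}\big(\|z\|_1^2+\lambda\|sz\|_0^2\big)\,dt\le C\|e^{-\lambda t}g\|_{\mathcal E^*}^2. \tag{4.4}
$$

*Moreover, $\|\partial_t(s^2z)\|_{\mathcal E^*}\le C\|g\|_{\mathcal E^*}$.*

**Proof.** Test $L_j(s)z=g$ with $z$. Since $\|(\mathcal B+j-1)v\|_{-1}\le4\|v\|_0$,

$$
\begin{aligned}
\frac12\frac d{dt}\|sz\|_0^2+\|z\|_1^2&=\langle g,z\rangle-s'\langle(\mathcal B+j-1)(sz),z\rangle\\
&\le\tfrac12\|z\|_1^2+\|g\|_{-1}^2+16\,s'^2\|sz\|_0^2.
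\end{aligned}\tag{4.5}
$$

Multiplication by $\exp(-2\lambda t-32\int_0^ts'^2)$ and integration give (4.4). The last estimate then follows from

$$
\partial_t(s^2z)=g-\mathcal Az-s'(\mathcal B+j-2)(sz). \tag{4.6}
$$

Both estimates hold uniformly if $\mathcal B+j$ is multiplied by a factor in $[0,1]$. For the factor zero the equation is $\partial_tz+s^{-2}\mathcal Az=s^{-2}g$. It has a bounded coercive form and is uniquely solvable by Lions' theorem [13, Chapter 3]. The method of continuity completes the proof. ∎

By (4.3), the solution of (4.2) and the heat flux at the interface are

$$
W=f+sY,\qquad Y=-S_1(s)\big(sf'+s'f\,\mathcal B1\big),\qquad Q(s):=W(1,\cdot). \tag{4.7}
$$

In particular, $\|Y\|_{\mathcal E}+\|W\|_{\mathcal C}\le C$. The next lemma allows us to pass to curves with zeros.

**Lemma 4.2.** *Let $j\in\{0,1\}$, let $s_n\in P$ converge to $s$ in $H^1$, and let $g_n\to g$ in $\mathcal E^*$. Assume that $g=0$ a.e. on $\{s=0\}$. Then $z_n=S_j(s_n)g_n$ converges in $\mathcal E$, and $s_nz_n$ converges in $\mathcal C$. The limit of $z_n$ depends only on $s$ and $g$ and vanishes a.e. on $\{s=0\}$.*

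**Proof.** Let $\eta>0$ and $\|s_m-s\|_\infty\le\eta$. We show that

$$
\begin{aligned}
\|z_n-z_m\|_{\mathcal E}+\|s_nz_n-s_mz_m\|_{\mathcal C}\le C\big(&\|g_n-g\|_{\mathcal E^*}+\|g_m-g\|_{\mathcal E^*}+\|\chi_{\{s<2\eta\}}g\|_{\mathcal E^*}\\
&+\eta^{-2}\|s_n-s_m\|_{H^1}\|g\|_{\mathcal E^*}\big).
\end{aligned}\tag{4.8}
$$

By Lemma 4.1, the first three terms account for replacing both $g_n$ and $g_m$ by $\tilde g=\chi_{\{s\ge2\eta\}}g$. After this replacement, (4.3) gives $z_m=s_m^2S_{j+2}(s_m)(s_m^{-2}\tilde g)$. Hence, by Lemma 4.1,

$$
\|z_m\|_{\mathcal C}+\|\partial_tz_m\|_{\mathcal E^*}+\|s_m^{-2}z_m\|_{\mathcal E}\le C\eta^{-2}\|g\|_{\mathcal E^*}. \tag{4.9}
$$

Now (4.8) follows by applying Lemma 4.1 to

$$
L_j(s_n)(z_n-z_m)=(s_m^2-s_n^2)\partial_tz_m+(s_ms_m'-s_ns_n')(\mathcal B+j)z_m.
$$

Letting first $n,m\to\infty$ and then $\eta\to0$ proves convergence. Interlacing two sequences shows that the limit depends only on $s$ and $g$. For the source $\tilde g$ the limit vanishes on $\{s=0\}$, by the last term on the left of (4.9). Letting $\eta\to0$ gives the same for $g$. ∎

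### 4.2. Derivative of the flux

The coefficients of (4.2) are polynomials in $s$ and $s'$. Thus Lemma 4.1 shows that $Q:P\to L^2(0,T)$ is $C^1$. The derivative of $W$ in a direction $h\in H^1$ solves

$$
L_0(s)\,\delta W=-2sh\,\partial_tW-(s'h+sh')\mathcal BW.
$$

Since $-s\partial_tW=\mathcal AY+s'\mathcal BW$, the derivative of $Q$ is

$$
K(s)h=\big(S_0(s)g_s(h)\big)(1,\cdot),\qquad g_s(h)=h\,\Theta-sh'\mathcal BW,\qquad\Theta=2\mathcal AY+s'\mathcal BW. \tag{4.10}
$$

No negative power of $s$ remains, and $\|\Theta\|_{\mathcal E^*}\le C$.

**Lemma 4.3.** *The maps $Q$ and $K$ extend continuously to $\{s\in H^1:s\ge0\}$, the latter in operator norm. The map $r\mapsto Q(r_+)$ is $C^1$ from $X$ to $L^2(0,T)$, with derivative $K(r_+)$. For $h\in X$ and $\lambda\ge1$,*

$$
\|e^{-\lambda t}K(r_+)h\|\le C\lambda^{-1/4}\|e^{-\lambda t}h'\|. \tag{4.11}
$$

**Proof.** *Extension.* Let $s_n\in P$ converge to $s$ in $H^1$. Since $s'=0$ a.e. on $\{s=0\}$, Lemma 4.2 applies to (4.7). It shows that $Y_n\to Y$ in $\mathcal E$ and $W_n\to W$ in $\mathcal C$, with $Y=0$ on $\{s=0\}$. Thus $Q(s_n)$ converges, and $\Theta_n\to\Theta$ in $\mathcal E^*$, with $\Theta=0$ on $\{s=0\}$.

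Uniformly for $\|h\|_{H^1}\le1$, we have $g_{s_n}(h)\to g_s(h)$ in $\mathcal E^*$ and

$$
\|\chi_{\{s<2\eta\}}g_s(h)\|_{\mathcal E^*}\le C\|\chi_{\{s<2\eta\}}\Theta\|_{\mathcal E^*}+C\eta.
$$

By (4.8), $K(s_n)$ is a Cauchy sequence in operator norm. So $Q$ and $K$ have limits at all points of the closure of $P$, and these limits define continuous extensions.

*Differentiability.* Let $\theta_\epsilon(x)=\frac12(x+\sqrt{x^2+\epsilon^2})$. Then $0<\theta_\epsilon'<1$ and $0\le\theta_\epsilon\theta_\epsilon''\le\epsilon^2/(2x^2+2\epsilon^2)$. The curves $s_\epsilon=\theta_\epsilon(r)\in P$ converge to $r_+$ in $H^1$. The derivative of $Q(\theta_\epsilon(r))$ in the direction $h$ is given by (4.10) with the source

$$
g_{s_\epsilon}\big(\theta_\epsilon'(r)h\big)=\theta_\epsilon'(r)\,g_{s_\epsilon}(h)-(\theta_\epsilon\theta_\epsilon'')(r)\,r'h\,\mathcal BW_\epsilon.
$$

Its norm is at most $C\|h\|_X$. The first term tends to $g_{r_+}(h)$ in $\mathcal E^*$, because this function vanishes on $\{r\le0\}$. The second tends to zero by dominated convergence, because $r'=0$ a.e. on $\{r=0\}$. By Lemma 4.2 the derivative converges to $K(r_+)h$. Integrating along a segment and letting $\epsilon\to0$ gives

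$$
Q((r+h)_+)-Q(r_+)=\int_0^1K((r+\tau h)_+)h\,d\tau. \tag{4.12}
$$

Since $r\mapsto r_+$ is continuous in $H^1$, this proves the $C^1$ property.

*The estimate.* By continuity it suffices to treat $K(s)$ for $s\in P$. By (4.3),

$$
K(s)h=\big(S_0(s)(h\Theta)\big)(1,\cdot)-s\,z(1,\cdot),\qquad z=S_1(s)(h'\mathcal BW). \tag{4.13}
$$

For the first term use (4.4), the trace bound $|v(1)|\le\|v\|_1$, and $\|e^{-\lambda t}h\|_\infty\le(2\lambda)^{-1/2}\|e^{-\lambda t}h'\|$. For the second use (4.4), $\|W\|_{\mathcal C}\le C$, and

$$
s^2z(1,t)^2\le2s^2\|z\|_0\|z\|_1\le\|s\|_\infty\,\lambda^{-1/2}\big(\lambda\|sz\|_0^2+\|z\|_1^2\big).\qquad∎
$$

### 4.3. The gradient inequality

For all $r\in X$ we now define

$$
F(r)=r'-Q(r_+),\qquad J(r)=\tfrac12\|F(r)\|^2. \tag{4.14}
$$

This agrees with (2.2) when $r>0$ on $(0,T]$. Indeed, let $s_n\in P$ tend to $r$. Then the states $s_n\int_{x/s_n}^1W_n\,dy$ converge locally uniformly to $u=r\int_{x/r}^1W\,dy$. This function is continuous on the closed domain and solves the heat equation. For a.e. $t$, the function $-\partial_xu$ has the boundary values $f$ and $Q(r)$. So $u$ is the solution of (2.1). At times when $r\le0$, (4.7) gives $Q=f$: without a liquid layer, the applied flux acts directly on the interface.

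Testing (4.2) with $\psi=y$ gives $\frac d{dt}\big(s^2\int_0^1yW\,dy\big)=f-Q(s)$. A zero $R$ of $F$ therefore satisfies the heat balance

$$
R(t)+R_+(t)^2\int_0^1yW\,dy=\int_0^tf\,d\tau.
$$

If $\int_0^tf>0$ for all $t\in(0,T]$, it follows that $R>0$ on $(0,T]$, and $R$ is the interface of the Stefan problem.

We write $\nabla J$ for the gradient of $J$ in $X$.

**Theorem 4.4.** *Let $f\in H^1(0,T)$ have any sign, and let $\varrho>0$. There is a constant $C_1$, depending only on $T$, $\|f\|_{H^1}$ and $\varrho$, such that*

$$
\|r-\tilde r\|_X\le C_1\|F(r)-F(\tilde r)\|,\qquad\|F(r)\|\le C_1\|\nabla J(r)\|_X \tag{4.15}
$$

*whenever $\|r\|_X,\|\tilde r\|_X\le\varrho$. In particular, $J$ has at most one stationary point in $X$, and such a point is a zero of $F$.*

**Proof.** Choose $\lambda$ such that the factor in (4.11) is at most $\frac12$ on the ball of radius $\varrho$, and set $C_1=2e^{\lambda T}$. By (4.12),

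$$
\|e^{-\lambda t}(F(r)-F(\tilde r))\|\ge\tfrac12\|e^{-\lambda t}(r-\tilde r)'\|,
$$

which gives the first inequality.

A Neumann series in the weighted norm shows that $F'(r)h=h'-K(r_+)h$ defines an isomorphism from $X$ to $L^2(0,T)$, with $\|F'(r)^{-1}\|\le C_1$. For $h=F'(r)^{-1}F(r)$ we obtain

$$
\|F(r)\|^2=(\nabla J(r),h)_X\le C_1\|\nabla J(r)\|_X\|F(r)\|.\qquad∎
$$

## 5. Convergence of the optimization method

The constant in Theorem 4.4 depends on the size of $r$, so we need to know when sublevel sets of $J$ are bounded. For $g\ge0$ let

$$
m(g)=\max_{0\le t\le T}\int_0^t\frac{g(\tau)}{\sqrt{\pi(t-\tau)}}\,d\tau.
$$

This is the largest wall temperature that the flux $g$ produces in a half-line. The condition $m(f_-)<1$ thus limits the supercooling relative to the latent heat.

**Lemma 5.1.** *If $f\in H^1(0,T)$ and $m(f_-)<1$, there is a constant $C_0$ such that $\|r\|_X\le C_0(1+\|F(r)\|)$ for all $r\in X$.*

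**Proof.** First let $f$ and $s$ be smooth and positive, and put $M=\max f$. The solution of (4.1) is continuous, smooth for $t>0$, and nonnegative. Comparing the state with the solution on the half-line gives

$$
\int_0^sw\,dx=u(0,t)\le\mu:=m(f)+f(0)s(0).
$$

Let $\Phi(w)=w\log(w/M)-w+M$ for $w>M$ and $\Phi(w)=0$ otherwise. Then $\Phi\ge0$ and $w\Phi'(w)-\Phi(w)=(w-M)_+$. With $q=(Q(s)-M)_+$, Eq. (4.1) yields

$$
\frac d{dt}\int_0^s\Phi(w)\,dx+\int_{\{w>M\}}\frac{(\partial_xw)^2}{w}\,dx=-s'q.
$$

Since $w(0,t)\le M$, the Cauchy–Schwarz inequality gives

$$
q^2\le\Big(\int_{\{w>M\}}|\partial_xw|\,dx\Big)^2\le\mu\int_{\{w>M\}}\frac{(\partial_xw)^2}{w}\,dx.
$$

As $\Phi(w)=0$ at $t=0$, integration in time shows that $\|q\|\le\mu\|(s')_-\|$. The flux $Q$ is continuous in $s$, and it is linear and bounded in $f\in H^1$. By approximation, every $f\ge0$ in $H^1$ and every $r\in X$ therefore satisfy

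$$
Q(r_+)\ge0,\qquad\|Q(r_+)\|\le\sqrt T\,\|f\|_\infty+m(f)\|(r')_-\|. \tag{5.1}
$$

For general $f$, let $Q^\pm\ge0$ be the fluxes generated by $f_\pm$. Then $r'=F(r)+Q^+-Q^-$, so $(r')_\pm\le|F(r)|+Q^\pm$. From (5.1),

$$
(1-m(f_-))\,\|(r')_-\|\le\|F(r)\|+\sqrt T\,\|f\|_\infty.
$$

This bounds $(r')_-$, and (5.1) for $f_+$ then bounds $(r')_+$. ∎

### 5.1. Steepest descent

Given $r_0\in X$, let $r_{n+1}=r_n-\alpha_n\nabla J(r_n)$. Here $\alpha_n$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ that satisfies the Armijo condition

$$
J(r_{n+1})\le J(r_n)-\tfrac14\alpha_n\|\nabla J(r_n)\|_X^2. \tag{5.2}
$$

**Theorem 5.2.** *Let $f\in H^1(0,T)$ and $m(f_-)<1$, for example $f\ge0$. Then $F$ has a unique zero $R$. For every $r_0\in X$ there are $C>0$ and $\vartheta\in(0,1)$ such that*

$$
\|r_n-R\|_X\le C\vartheta^n.
$$

*Without the condition on $m(f_-)$, the same conclusions hold for any $r_0$ whose iterates are bounded in $X$.*

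**Proof.** If $m(f_-)<1$, the iterates are bounded by (5.2) and Lemma 5.1. So in both cases (4.15) holds along the sequence with a fixed $C_1$. Write $a_n=\|F(r_n)\|$ and $g_n=\nabla J(r_n)$. By (5.2),

$$
2a_n(a_n-a_{n+1})\ge a_n^2-a_{n+1}^2\ge\tfrac12\alpha_n\|g_n\|_X^2\ge\frac{a_n}{2C_1}\|r_{n+1}-r_n\|_X.
$$

Hence $\|r_{n+1}-r_n\|_X\le4C_1(a_n-a_{n+1})$, which is also true if $a_n=0$. Summing shows that $r_n$ converges to some $R\in X$.

The $g_n$ are bounded and $F'$ is continuous at $R$. Hence there are $n_0$ and $\bar\alpha>0$ such that, for $n\ge n_0$ and $0<\alpha\le\bar\alpha$,

$$
\|F(r_n-\alpha g_n)-F(r_n)+\alpha F'(r_n)g_n\|\le\frac{\alpha}{4C_1}\|g_n\|_X.
$$

Expanding the square and using $a_n\le C_1\|g_n\|_X$ gives

$$
J(r_n-\alpha g_n)\le J(r_n)-\big(\tfrac34-C\alpha\big)\alpha\|g_n\|_X^2.
$$

So (5.2) holds for all $\alpha$ below a threshold independent of $n\ge n_0$, and $\alpha_*=\inf_n\alpha_n>0$. It follows that

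$$
a_{n+1}^2\le\Big(1-\frac{\alpha_*}{2C_1^2}\Big)a_n^2.
$$

Thus $F(R)=0$. By (4.15), this zero is unique and $\|r_n-R\|_X\le C_1a_n$. ∎

### 5.2. Finite dimensional spaces

In a computation, $J$ is restricted to a space of polynomials or splines. Stationarity then holds only for variations in that space, and Theorem 4.4 alone is not enough. We need the following compactness property.

**Lemma 5.3.** *Let $r_n$ be bounded in $X$ and let $h_n\rightharpoonup0$ in $X$. Then $Q((r_n)_+)$ has a convergent subsequence in $L^2(0,T)$, and $\|K((r_n)_+)h_n\|\to0$.*

**Proof.** It suffices to prove both statements along a subsequence. By Lemma 4.3 we may replace $(r_n)_+$ by $s_n=(r_n)_++\epsilon_n\in P$, with $\epsilon_n\to0$ fast enough. We may assume that $s_n\to s$ uniformly and weakly in $H^1$. Then $s(0)=0$.

Suppose that $g_n$ is bounded in $\mathcal E^*$ and $z_n=S_1(s_n)g_n\rightharpoonup z$ in $\mathcal E$. By the Aubin–Lions lemma [14], a bounded sequence in $\mathcal E$ whose time derivatives are bounded in $\mathcal E^*$ is relatively compact in $L^2(0,T;C[0,1])$. By Lemma 4.1 this applies to $s_n^2z_n$. For every $\eta>0$, the functions $s_nz_n$ and $s_n^2z_n/(s_n+\eta)$ differ by at most $C\eta$ in $\mathcal E$. Therefore

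$$
s_nz_n\to sz\quad\text{in }L^2(0,T;C[0,1]). \tag{5.3}
$$

Applied to (4.7), this shows that a subsequence of $W_n$ converges in that space. The first statement follows.

In (4.13) the first term tends to zero, because $\|h_n\|_\infty\to0$. For the second, take $g_n=h_n'\mathcal BW_n$. This sequence is bounded in $\mathcal E^*$. It tends weakly to zero, since $h_n'\rightharpoonup0$ and $W_n$ converges strongly. Using (5.3), we pass to the limit in (4.6). We find that $sz\in L^\infty(0,T;L^2(0,1))$ and $L_1(s)z=0$ on each component of $\{s>0\}$.

Let $t_0$ be the left endpoint of such a component. Then $s(t_0)=0$, so $s(\tau)^2\le C(\tau-t_0)$. For $\tau<t$ in the component, (4.5) gives

$$
\|sz(t)\|_0^2\le C\|sz(\tau)\|_0^2\le C(\tau-t_0)\|z(\tau)\|_0^2.
$$

Since $\|z\|_0^2$ is integrable, the right side tends to zero along a sequence $\tau\to t_0$. Hence $sz=0$, and by (5.3) the second term in (4.13) tends to zero as well. ∎

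**Theorem 5.4.** *Let $f\in H^1(0,T)$ and suppose that $F$ has a zero $R\in X$. Let $X_N\subset X$ be finite dimensional subspaces whose orthogonal projections $\Pi_N$ converge strongly to the identity. For every $\varrho>0$ there are $N_0$ and $C$ with the following property. If $N\ge N_0$ and $r_N$ is a stationary point of $J|_{X_N}$ with $\|r_N\|_X\le\varrho$, then*

$$
\|r_N-R\|_X\le C\min_{v\in X_N}\|v-R\|_X.
$$

**Proof.** We may assume $\varrho\ge\|R\|_X$. Identify $X$ with $L^2(0,T)$ through $h\mapsto h'$, and write $Q_r=Q(r_+)$ and $K_r=K(r_+)$. Then $F(r)=r-Q_r$ and $\nabla J(r)=(I-K_r^*)F(r)$.

Let $\Pi_N^\perp=I-\Pi_N$. For any bounded sequence $h_N$ we have $\Pi_N^\perp h_N\rightharpoonup0$. Also, $\Pi_N^\perp\to0$ uniformly on compact sets. Thus Lemma 5.3 implies

$$
\epsilon_N:=\sup_{\|r\|_X\le\varrho}\big(\|K_r\Pi_N^\perp\|+\|\Pi_N^\perp Q_r\|\big)\to0.
$$

At $r=r_N$ we have $\Pi_N\nabla J(r)=0$ and $\Pi_N^\perp r=0$. Hence

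$$
\nabla J(r)=-\Pi_N^\perp Q_r-\Pi_N^\perp K_r^*F(r).
$$

If $C_1\epsilon_N\le\frac12$, then (4.15) gives

$$
\|r-R\|_X\le C_1\|F(r)\|\le2C_1^2\|\Pi_N^\perp Q_r\|\le2C_1^2\epsilon_N. \tag{5.4}
$$

So these stationary points tend to $R$, uniformly in their choice.

By Lemma 4.3, $Q_r=R+K_R(r-R)+o(\|r-R\|_X)$. By Lemma 5.3, $K_R$ is compact, so $\|\Pi_N^\perp K_R\|\to0$. Thus

$$
\|\Pi_N^\perp Q_r\|\le\|\Pi_N^\perp R\|_X+o(1)\|r-R\|_X\qquad(N\to\infty).
$$

Inserting this in (5.4) and absorbing the last term proves the estimate. ∎

If $m(f_-)<1$, then $R$ exists by Theorem 5.2. Lemma 5.1 then supplies $\varrho$ for any descent method whose initial value of $J$ is bounded independently of $N$.

## 6. Conclusion

For smooth interfaces and data with the physical signs, the Stefan shape functional has no spurious stationary points in any dimension, with one or two phases. With the weight (b), its gradient is an explicit error bound. For the planar one-phase problem with an $H^1$ flux, the sign condition is unnecessary. If in addition $m(f_-)<1$, steepest descent for the extended functional converges linearly from every initial guess, and bounded stationary points of fine discretizations are quasi-optimal.

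We do not know whether the sign condition can be dropped for $d\ge2$, and we have not proved convergence of a descent method in that case. The effect of quadrature errors in the state and adjoint equations also remains to be analyzed.
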